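# Recovering Kernel Precision Matrices from Their Own Entries: A Short Proof of the Hankel–Toeplitz Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis function approximations of Gaussian processes, such as the Hilbert-space Gaussian process (HGP), summarize $N$ inputs in an $M\times M$ precision matrix. Viset et al. (2024) proved two theorems showing that, for tensor product bases with Hankel–Toeplitz structure, this matrix is encoded exactly by a tensor that can be computed in $\mathcal O(NM)$ operations. Their argument develops closure properties of multi-level block matrices and, in $D$ dimensions, expands the precision matrix into $2^D$ signed summands. We derive both theorems from one observation: a linear relation among products of univariate basis functions is also a linear relation among entries of the precision matrix. The first theorem is then immediate. The second becomes a dimension count, for which one of the original hypotheses is unnecessary. With that hypothesis, a one-line identity makes the representation explicit and lowers its size from $\prod_d 3m_d$ to $\prod_d(2m_d-1)$, where $m_d$ is the number of basis functions along dimension $d$. For the HGP, no linear representation is smaller.

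## 1 Introduction

*Gaussian processes* (GPs; Rasmussen & Williams, 2006) are a standard tool for regression with uncertainty estimates, but direct inference from $N$ observations takes $\mathcal O(N^3)$ operations. Expanding the kernel in $M$ basis functions (BFs) replaces the kernel matrix by an $M\times M$ *precision matrix*. In the HGP of Solin & Särkkä (2020), this matrix is independent of the hyperparameters and is formed only once. Forming it entry by entry nevertheless costs $\mathcal O(NM^2)$.

Viset et al. (2024) removed this bottleneck for a large class of tensor product bases. Their main result consists of two theorems. The first treats BFs whose univariate outer products are Hankel or Toeplitz. The second, which covers the HGP, treats a Hankel and a Toeplitz part generated by a common function. In both cases, for fixed input dimension $D$, the precision matrix is determined by $\mathcal O(M)$ numbers that cost $\mathcal O(NM)$ to compute.

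The original proofs are elementary, and most of their length is $D$-dimensional bookkeeping. They show that Kronecker products of Hankel and Toeplitz matrices have a multi-level block structure, and that sums preserve it. They then expand the precision matrix over $2^D$ sign patterns and match the terms with an auxiliary tensor of moments.

In this paper, we avoid these steps by asking which entries of the precision matrix determine the others. That question can be answered in one dimension. We make two contributions.

- We prove both theorems from a single short lemma (Lemma 1), with no multi-level closure properties, sign patterns or auxiliary moments. The proof also shows that the $\prod_d 3m_d$ bound of the second theorem does not require a common generating function.
- Under the original hypothesis of the second theorem, we show that the diagonal and first subdiagonal along each dimension already determine the matrix. This leaves $\prod_d(2m_d-1)$ entries to compute, and the full matrix follows with at most one subtraction per entry.

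## 2 Background

Let $f\sim\mathcal{GP}(0,\kappa)$ be observed at inputs $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ with independent Gaussian noise of variance $\sigma^2$, and let $\mathbf y$ be the vector of observations.

### 2.1 Basis Function Approximations

A BF model takes $\kappa(\mathbf x,\mathbf x')\approx\boldsymbol\phi(\mathbf x)^\top\boldsymbol\Lambda\,\boldsymbol\phi(\mathbf x')$ for a vector $\boldsymbol\phi$ of $M$ functions. If $\boldsymbol\Phi$ has rows $\boldsymbol\phi(\mathbf x_n)^\top$, the posterior mean and covariance of this model are

$$
\mu(\mathbf x)=\boldsymbol\phi(\mathbf x)^\top(\mathbf C+\sigma^2\boldsymbol\Lambda^{-1})^{-1}\boldsymbol\Phi^\top\mathbf y,\qquad
\Sigma(\mathbf x,\mathbf x')=\sigma^2\boldsymbol\phi(\mathbf x)^\top(\mathbf C+\sigma^2\boldsymbol\Lambda^{-1})^{-1}\boldsymbol\phi(\mathbf x'),
$$

where $\mathbf C:=\boldsymbol\Phi^\top\boldsymbol\Phi$ is the precision matrix. Only $\mathbf C$ matters in what follows.

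## 3 Methods

Along each dimension $d$, take real or complex functions $\phi^{(d)}_1,\dots,\phi^{(d)}_{m_d}$ on a set $X_d\subseteq\mathbb R$ containing the $d$th coordinates of the data. The $M=\prod_d m_d$ BFs are $\phi_i(\mathbf x)=\prod_d\phi^{(d)}_{i_d}(x^{(d)})$, indexed by $i=(i_1,\dots,i_D)$. Thus

$$
C_{i,j}=\sum_{n=1}^N\prod_{d=1}^D G^{(d)}_{i_d,j_d}\big(x_n^{(d)}\big),
\qquad\text{where}\qquad
G^{(d)}_{a,b}(t):=\phi^{(d)}_a(t)\,\phi^{(d)}_b(t).
\tag{1}
$$

We call $(i_d,j_d)$ the $d$th *index pair* of the entry $C_{i,j}$. Hypotheses on the symmetric matrices $\mathbf G^{(d)}(t)$ are meant for all $t\in X_d$. If a hypothesis is known only at the data, take $X_d$ to be the set of points where it holds.

A tensor *represents* $\mathbf C$ if every entry of $\mathbf C$ is a linear combination of its entries, with coefficients that do not depend on the data.

### 3.1 Hankel and Toeplitz Matrices

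A matrix is *Hankel* if its $(a,b)$ entry depends only on $a+b$, and *Toeplitz* if that entry depends only on $a-b$. The matrix $\mathbf C$ is *multi-level block Hankel–Toeplitz* if $C_{i,j}$ depends only on $(k_1,\dots,k_D)$, where $k_d=i_d+j_d$ at a Hankel level and $k_d=i_d-j_d$ at a Toeplitz level. Up to a shift of indices, this is the entrywise definition of Viset et al. (2024).

### 3.2 Slices of the Precision Matrix

Fix every index pair except the $d$th, and let that pair run over all $(a,b)$. The resulting entries of $\mathbf C$ form an $m_d\times m_d$ matrix $\mathbf S$, which we call a *$d$-slice*.

**Lemma 1.**

*(i) Every linear relation among the functions $G^{(d)}_{a,b}$ also holds among the entries $S_{a,b}$ of every $d$-slice.*

*(ii) For each $d$, let $B_d$ index a subfamily of the functions $G^{(d)}_{a,b}$ that spans them all. Then $\mathbf C$ is represented by the $|B_1|\times\dots\times|B_D|$ tensor of its own entries with $(i_d,j_d)\in B_d$ for every $d$.*

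*Proof.* By (1), $\mathbf S=\sum_n w_n\mathbf G^{(d)}(x_n^{(d)})$, where the scalar $w_n$ is the product of the other $D-1$ factors. This gives (i). Consequently, each entry of $\mathbf C$ is a fixed linear combination of entries whose $d$th pair lies in $B_d$ and whose other pairs are unchanged. Substituting for $d=1,\dots,D$ in turn gives (ii). ∎

### 3.3 Main Results

We begin with the first theorem of Viset et al. (2024).

**Theorem 1.** *Suppose that each $\mathbf G^{(d)}$ is Hankel or Toeplitz. Then $\mathbf C$ is multi-level block Hankel–Toeplitz, with levels of the corresponding types, and has at most $\prod_{d=1}^D(2m_d-1)$ distinct entries.*

*Proof.* Equality of two entries is a linear relation. By Lemma 1(i), changing one pair $(i_d,j_d)$ without changing $k_d$ therefore leaves $C_{i,j}$ unchanged. So $C_{i,j}$ depends only on $(k_1,\dots,k_D)$, and $k_d$ takes $2m_d-1$ values. ∎

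As in the original proof, the type may depend on $d$ but is taken to be the same for all $t$. Appendix A shows that letting it vary with $t$ adds no new cases.

**Corollary 1.** *For the monomials $\phi^{(d)}_a(t)=t^{a-1}$ and the complex exponentials $\phi^{(d)}_a(t)=e^{\mathrm i\pi at}$, a tensor with $\prod_d(2m_d-1)$ entries represents $\mathbf C$.*

*Proof.* The products $t^{a+b-2}$ and $e^{\mathrm i\pi(a+b)t}$ depend on $(a,b)$ only through $a+b$. ∎

The second theorem of Viset et al. (2024) assumes that each $\mathbf G^{(d)}$ is a Hankel matrix plus a Toeplitz matrix, and moreover that one function generates both parts:

$$
G^{(d)}_{a,b}(t)=g^{(d)}(a+b,t)-g^{(d)}(a-b,t).
\tag{2}
$$

It concludes that a tensor with $\prod_d 3m_d$ entries represents $\mathbf C$. Either part of the next theorem implies this on its own. Part (a) assumes less, and part (b) concludes more.

**Theorem 2.** *Suppose that each $\mathbf G^{(d)}$ is the sum of a Hankel and a Toeplitz matrix.*

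*(a) The matrix $\mathbf C$ is represented by a tensor consisting of at most $\prod_{d=1}^D(3m_d-1)$ of its own entries.*

*(b) If (2) holds, then $\mathbf C$ is represented by the tensor of $\prod_{d=1}^D(2m_d-1)$ entries*

$$
\gamma_k:=C_{\lceil k/2\rceil,\lfloor k/2\rfloor},\qquad 2\le k_d\le 2m_d,
\tag{3}
$$

*where rounding is componentwise. Every entry of $\mathbf C$ is a signed sum of at most $2^D$ of these.*

*Proof.* By Lemma 1(ii), it suffices to find a small spanning subfamily in each dimension. We drop $d$ and $t$ from the notation.

(a) Since $\mathbf G$ and its Hankel part are symmetric, so is its Toeplitz part. The two parts thus have $2m-1$ and $m$ free entries. All the functions $G_{a,b}$ lie in the span of these $3m-1$ functions, so at most $3m-1$ of the $G_{a,b}$ span the rest.

(b) Put $h_k:=g(k)-g(k\bmod 2)$. Then $h_0=h_1=0$, and (2) gives $h_k=G_{\lceil k/2\rceil,\lfloor k/2\rfloor}$ for $2\le k\le 2m$. Since $a+b$ and $a-b$ have the same parity, (2) also gives

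$$
G_{a,b}=h_{a+b}-h_{|a-b|}
\tag{4}
$$

for $a\ge b$, and hence for all $a,b$ by symmetry. We may therefore take $B=\{(a,b):a-b\in\{0,1\}\}$, which yields the tensor (3). By (4), each of the $D$ substitutions in Lemma 1 replaces an entry by one entry or by a difference of two. ∎

For example, when $m=4$, identity (4) reads

$$
\mathbf G=\begin{bmatrix}
h_2&h_3&h_4-h_2&h_5-h_3\\
h_3&h_4&h_5&h_6-h_2\\
h_4-h_2&h_5&h_6&h_7\\
h_5-h_3&h_6-h_2&h_7&h_8
\end{bmatrix},
$$

and every slice along that dimension follows the same pattern.

**Corollary 2.** *For the HGP on $[-L_1,L_1]\times\dots\times[-L_D,L_D]$, a tensor with $\prod_d(2m_d-1)$ entries represents $\mathbf C$. No tensor with fewer entries represents $\mathbf C$ for all datasets.*

*Proof.* The proof is in Appendix B. ∎

**Corollary 3.** *Suppose that the $m_d=2p_d$ BFs along dimension $d$ are the Fourier features $\sin(k\Delta_dt)$ and $\cos(k\Delta_dt)$, $k=1,\dots,p_d$. Then a tensor with at most $\prod_d(2m_d+1)$ entries represents $\mathbf C$.*

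*Proof.* The products are trigonometric polynomials in $\Delta_dt$ of degree at most $2p_d$, so they span a space of dimension at most $4p_d+1$. Apply Lemma 1(ii). ∎

### 3.4 Outlook and Practical Use

Each tensor above consists of at most $3^DM$ entries of $\mathbf C$, and each entry is an inner product of two columns of $\boldsymbol\Phi$. For fixed $D$, the tensor can therefore be accumulated in one pass over the data, with $\mathcal O(NM)$ operations and $\mathcal O(M)$ memory. Tensors from separate batches of data are merged by addition. This recovers the complexity and storage bounds of Viset et al. (2024). Only the BFs are evaluated, and the functions $g^{(d)}$ need not be known.

Under (2), Algorithm 1 produces the full matrix. We refer to the pairs with $a-b\in\{0,1\}$ as the *band*.

> **Algorithm 1.** Computing the precision matrix from its band.
>
> 1. Compute the entries (3) from the data.
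> 2. For $d=1,\dots,D$, use the relation (4) to complete every $d$-slice whose pairs in dimensions $d+1,\dots,D$ lie in the band.

Before pass $d$, all entries whose pairs in dimensions $d,\dots,D$ lie in the band are known. These are the entries that the pass needs, and it removes the restriction in dimension $d$. Each new entry costs at most one subtraction, so Step 2 uses fewer than $M^2$ subtractions for every $D$.

For $D=3$ and $m_d=24$, the tensor (3) has $47^3=103{,}823$ entries, compared with $72^3=373{,}248$ for the original tensor. These statements concern exact arithmetic. We have not studied running times or rounding errors experimentally.

## 4 Related Work

Theorem 1 and the $\prod_d3m_d$ bound under (2) are due to Viset et al. (2024), as are the applications in Corollaries 1–3, the last two with that larger bound. Their Appendix D treats Fourier features block by block and modifies the main proof for the cosine–cosine block, where (2) fails. Lemma 1 makes this case distinction unnecessary.

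Special cases appeared earlier. Greengard et al. (2023) use the multi-level Toeplitz structure of equispaced complex exponentials for GP regression. Grishin & Strohmer (2003) establish Toeplitz-plus-Hankel structure for cosine least squares in one and two dimensions, with about $2m_d$ moments per dimension. Their two-dimensional proof expands each entry into four terms and then freezes one index pair. That last step is the closest precedent we know for our slices. Here it replaces the expansion altogether.

The remaining ingredients are also classical. Harriman (1986) studies linear dependence among products of basis functions in the context of density matrices. Gautschi showed that $2m-1$ modified moments determine an $m\times m$ polynomial Gram matrix (see Gumerov et al., 2024, Theorem 2.4). Our parity normalization uses the known fact that a Toeplitz-plus-Hankel splitting can be altered by checkerboard matrices (Strang & MacNamara, 2014; Burrage et al., 2020, Section 2). Handling tensor products one dimension at a time is standard in multivariate approximation (Pereyra & Scherer, 1973; de Boor, 1979). Our contribution is the short derivation of the general theorems and the two refinements in Theorem 2. None of the cited results is needed in the proofs.

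## 5 Conclusion

The Hankel–Toeplitz reduction of Viset et al. (2024) holds because the precision matrix inherits every linear relation among products of univariate BFs. This reduces both of their theorems to short statements about a single $m_d\times m_d$ matrix. It also shows that, under the original hypotheses of either theorem, $\prod_d(2m_d-1)$ entries of the precision matrix determine all the others. To extend the reduction to another family of BFs, it suffices to bound the dimension of the span of its univariate products.

## Appendix

Appendix A addresses an alternative reading of the hypothesis of Theorem 1. Appendix B treats the HGP.

### A Types That Vary with the Input in Theorem 1

Suppose that $\mathbf v\mathbf v^\top$ is Toeplitz. Then neither $v_a^2$ nor $v_av_{a+1}$ depends on $a$. Either $\mathbf v=0$, or all $v_a$ are nonzero and the ratio $q=v_{a+1}/v_a$ is constant, in which case $v_av_b=v_1^2q^{a+b-2}$. In both cases $\mathbf v\mathbf v^\top$ is also Hankel.

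Hence, if $\mathbf G^{(d)}(t)$ is Hankel for some $t$ and Toeplitz for all others, it is Hankel for every $t$. Theorem 1 then applies with a Hankel level $d$.

### B Proof of Corollary 2 (Use of Theorem 2 for Hilbert Space Basis Functions)

Along a dimension of half-width $L$, the HGP uses $\phi_a(t)=L^{-1/2}\sin(a\theta)$, where $\theta=\pi(t+L)/(2L)\in[0,\pi]$. The identity

$$
2\sin(a\theta)\sin(b\theta)=\cos((a-b)\theta)-\cos((a+b)\theta)
$$

is (2) with $g(k,t)=-\cos(k\theta)/(2L)$. Theorem 2(b) gives the upper bound.

For the lower bound, note that the functions

$$
h_k=\frac{\cos((k\bmod 2)\theta)-\cos(k\theta)}{2L},\qquad 2\le k\le 2m,
$$

have distinct highest frequencies and are therefore linearly independent on $[0,\pi]$. Take a dataset consisting of one point $\mathbf x$. The entries (3) are then $\prod_d h^{(d)}_{k_d}(x^{(d)})$. As products of independent families in separate variables, they are $\prod_d(2m_d-1)$ linearly independent functions of $\mathbf x$. The entries of any representing tensor, viewed as functions of $\mathbf x$, must span all of them, so there are at least $\prod_d(2m_d-1)$ such entries. ∎
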